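# The separation threshold and the optimal error of ICA with many weakly non-Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Component Analysis (ICA), the generalized symmetric FastICA algorithm can attain the Cramér–Rao bound (CRB) when the number $d$ of sources is fixed and the sample size $N$ tends to infinity. The CRB does not say how many samples are needed before separation becomes possible, and the results available for large $d$ give this number only up to constants. We determine it exactly as $d\to\infty$, for identically distributed sources whose law is close to Gaussian. Below an explicit threshold, no estimator is correlated with a positive fraction of the sources. At the threshold, the optimal correlation jumps for almost all sources at once. Above it, the optimal error is given by a scalar variational formula. This error is strictly larger than the CRB, and is attained without knowledge of the source density or of the covariance. For sources detected through their excess kurtosis $\kappa_4$, the threshold is about $33\,d/\kappa_4^2$ samples. The proof reduces ICA to the estimation of a tensor of rank $d$ in dimension $d$, and solves that problem by a convexity argument.

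## I. Introduction

Independent Component Analysis seeks to recover independent sources from linear mixtures of them [1]. It relies on non-Gaussianity, so it becomes harder as the sources approach the Gaussian law, and also as their number grows.

The accuracy of ICA is usually judged against the Cramér–Rao bound [2]. Wei [3] derived the limiting distribution of the generalized symmetric FastICA algorithm, a version of FastICA [4] with one nonlinearity per output. He confirmed the claim of [5] that suitable nonlinearities attain the CRB. For $d$ sources of Fisher information $\kappa$, the resulting interference-to-signal ratio of each output is
$$\mathrm{CRB}=\frac{(d-1)\,\kappa}{N(\kappa^2-1)}.\tag{1}$$

This analysis takes place in a small neighbourhood of the true demixing matrix. It gives no information when $N(\kappa-1)$ is comparable to $d$, which is where separation begins to be possible. Auddy and Yuan [6] showed that a number of samples of order $d$ is necessary and sufficient when the kurtoses are bounded away from zero. Their bounds do not locate a threshold or give the value of the optimal error.

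We find both for identically distributed sources that are close to Gaussian. The sources may be asymmetric, and no power-law relation between $N$ and $d$ is imposed. The main difficulty is that all $d$ directions are unknown and are coupled by orthogonality, so the methods developed for a fixed number of hidden directions do not apply directly. Our result concerns statistical limits, and the estimator that attains them is not computationally efficient.

Section II gives the model and the assumptions. Section III solves an auxiliary problem with Gaussian observations. Section IV states the main result, reviews earlier work and compares the optimal error with the CRB. Section V concludes. The longer proofs are in the appendices.

## II. ICA data model and assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a $d\times d$ matrix, put
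$$|M|_3=\Big(\frac1d\sum_{i,j}|M_{ij}|^3\Big)^{1/3},$$
so that $|M|_3^3\le \|M\|\,\|M\|_F^2/d\le\|M\|^3$.

The standard Gaussian density is $\phi$, and $h_0,h_1,\dots$ are its orthonormal Hermite polynomials. Norms and inner products of functions are those of $L^2(\phi)$. Relative entropy is denoted by $D$, and $C$ is a constant that does not depend on $d$.

### A. Data model and performance index

We observe
$$y(t)=Hs(t)+\mu,\qquad t=1,\dots,N,\tag{2}$$
where $H$ is an invertible $d\times d$ matrix. The $Nd$ source values are independent, with a common density $f$ of mean 0 and variance 1.

When the mean and covariance of $y$ are known, (2) reduces to the standardized model
$$x(t)=W^{\mathsf T}s(t),\qquad W\in\mathbb O(d).\tag{3}$$
In (3) we take $W$ to be Haar distributed. We denote its rows by $w_i$ and the sample by $X$.

For an estimator $\hat B$ of $H^{-1}$, let $\Gamma$ be the gain matrix $\hat BH$ with its nonzero rows scaled to unit norm. Then $\Gamma_{ij}$ is the correlation between output $i$ and source $j$. We measure the error by
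$$\mathcal E(\hat B)=1-\max_{\pi}\frac1d\sum_j\Gamma_{\pi(j)j}^2,$$
where $\pi$ ranges over permutations. Up to the factor $(d-1)/d$, this is the squared minimum distance index of [7].

### B. Assumptions

Both $N$ and $f$ may depend on $d$, and limits are taken as $d\to\infty$. Define
$$\psi=-f'/f,\qquad \kappa=\mathbb E\,\psi(s)^2,\qquad c_k=\mathbb E\,h_k(s).$$
Thus $c_3=\kappa_3/\sqrt6$ and $c_4=\kappa_4/\sqrt{24}$, where $\kappa_3$ is the skewness and $\kappa_4$ the excess kurtosis. We assume the following.

1. The density $f$ is positive and $C^2$, and $\eta:=\sup|\psi'-1|\to0$.
2. The ratio $N(\kappa-1)/d$ is bounded.
3. For every $k\ge3$, $Nc_k^2/d\to\lambda_k$, and the $\lambda_k$ are not all zero.

The answer depends only on the function
$$\xi(q)=\sum_{k\ge3}\lambda_kq^k.$$
We call such a series a *profile* if its coefficients are nonnegative and $\xi'(1)<\infty$. Appendix C shows that the assumptions imply $N/d\to\infty$ and $\xi'(1)\le\liminf N(\kappa-1)/d$.

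*Example 1.* Let $f$ be the standardized version of a density proportional to $\phi\,e^{\theta b}$, where $b''$ is bounded, continuous and nonconstant. If $\theta\to0$ and $N\theta^2/d\to t>0$, the assumptions hold with $\lambda_k=t\langle b,h_k\rangle^2$.

*Example 2.* Let $s=\theta s_0+\sqrt{1-\theta^2}\,z$ with $\theta\to0$. Here $s_0$ is a fixed bounded standardized variable and $z$ is independent standard Gaussian noise. Then $\eta=O(\theta^2)$ and $c_k=\theta^k\mathbb E h_k(s_0)$. If $k\geq 3$ is the first order with $c_k\neq0$, Mehler's expansion gives $\kappa-1\sim kc_k^2$. The profile is $\lambda_kq^k$.

## III. Estimating an orthogonal matrix from Gaussian observations

### A. The auxiliary model

For a profile $\xi$ and a matrix $R\succeq0$, consider the observations
$$U(R)=\sqrt d\,R^{1/2}W+Z,\qquad T_k=\sqrt{\lambda_kd}\,\sum_{i=1}^dw_i^{\otimes k}+Z_k\quad(k\ge3).$$
All noise entries are independent standard Gaussians. Let $\mathcal L(W)$ be the likelihood ratio of the data with respect to pure noise, and put
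$$\Phi(\xi,R)=\frac1{d^2}\,\mathbb E\log\int\mathcal L(W')\,dW'.$$
We write $\Phi_X(\xi,R)$ when the sample $X$ is included in the data.

Let $\bar W$ be the posterior mean, and let $W^1,W^2$ be independent draws from the posterior. Define
$$Q=W^1(W^2)^{\mathsf T},\qquad \bar Q=\bar W\bar W^{\mathsf T},\qquad \Xi(M)=\frac1d\sum_{i,j}\xi(M_{ij}).$$
Either draw may be replaced by the true $W$ without changing the joint law. Since $|\xi'(x)|\le\xi'(1)x^2$ on $[-1,1]$, Hölder's inequality gives
$$|\Xi(M)-\Xi(M')|\le2\xi'(1)\,|M-M'|_3\qquad\text{if }\|M\|,\|M'\|\le1.\tag{4}$$

We use three standard facts about Gaussian channels [8], [9]. They hold for any prior on $\mathbb O(d)$, and in the presence of other data.

- **(G1)** $\partial_{\lambda_k}\Phi=\frac1{2d}\mathbb E\sum_{i,j}Q_{ij}^k$ and $\nabla_R\Phi=\frac1{2d}\mathbb E\bar Q$. Hence a change of parameters moves $\Phi$ by at most $\frac12\sum_k|\Delta\lambda_k|+\|\Delta R\|_F/(2\sqrt d)$.
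- **(G2)** $\Phi$ is jointly convex in $(\xi,R)$.
- **(G3)** Observing $U(R)$ and $U(R')$ with independent noises is equivalent to observing $U(R+R')$.

### B. Linear observations

Set $\chi(0)=0$ and, for $r>0$,
$$\chi(r)=\frac1{2\pi r}\int\frac{2p^2-p-r}{p^{5/2}}\sqrt{(p-1)\big(p-(p-2r)^2\big)}\;dp.\tag{5}$$
The integral is over the interval on which $p\ge1$ and $p\ge(p-2r)^2$. Let $\chi_d(r)=\mathbb E\,\mathrm{tr}\,\bar Q/d$ when $U(rI)$ is the only observation.

**Lemma 1.** *We have $\chi_d\to\chi$ locally uniformly. The function $\chi$ is continuous and nondecreasing. For $r>0$ it satisfies $\chi(r)\le4r$ and $1-\chi(r)>1/(2r+1)$. Moreover $1-\chi(r)\sim1/(2r)$ as $r\to\infty$.*

*Proof.* See Appendix A. ∎

Define
$$\mathcal C(q)=\sup_{r\ge0}\Big\{rq-\int_0^r\chi\Big\},\qquad 0\le q\le1.\tag{6}$$
By Lemma 1, $\mathcal C$ is continuous on $[0,1)$, tends to infinity at 1, and satisfies $\mathcal C(0)=0$ and $\mathcal C(q)\ge q^2/8$. If $q=\chi(r)$, the supremum is attained at $r$.

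The next lemma is the reason why the sources become separable all at once.

**Lemma 2.** *If $R$ has eigenvalues $r_1,\dots,r_d$, then $\Phi(0,R)\le\frac1{2d}\sum_i\int_0^{r_i}\chi_d$.*

*Proof.* By Haar invariance we may take $R$ diagonal. Along the path $R(t)=\mathrm{diag}(\min(r_i,t))$, the derivative of $\Phi$ is $\frac1{2d}\sum_{i:r_i>t}\mathbb E\|\bar w_i\|^2$. Adding observations increases $\mathbb E\|\bar w_i\|^2$, and $R(t)\preceq tI$. So each term is at most $\chi_d(t)$. Integrate in $t$. ∎

### C. Tensor observations

The matrix $Q$ need not concentrate in the normalized Frobenius norm. It does concentrate in $|\cdot|_3$, which is enough because profiles start at order three.

**Lemma 3.** *Consider any data on $W$.*

*(a) Let $V$ be a $d\times d$ matrix with rows of norm at most 1, independent of $W$ given the data. If $\bar W^+$ is the posterior mean after adding $U(aI)$, then*
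$$\mathbb E\,|(W-\bar W^+)V^{\mathsf T}|_3^3\le Ca^{-3/2}d^{-1/2}.$$

*(b) There is $\beta_d\in[0,d^{-1/10}]$ such that, after adding $U(\beta_dI)$, we have $\mathbb E|Q-\bar Q|_3^3\le Cd^{-1/10}$.*

*Proof.* (a) We have $W-\bar W^+=-(Z-\mathbb E[Z\mid\text{data},U,V])/\sqrt{ad}$. Given $V$, each entry of $ZV^{\mathsf T}$ is Gaussian with variance at most 1. Apply Jensen's inequality to each of the $d^2$ entries.

(b) Take $a=d^{-1/5}$ and add independent observations $U(aI)$ one at a time. The posterior means form a martingale with squared Frobenius norm at most $d$. So at some level $\beta_d\le d^{-1/10}$, the next step satisfies $\mathbb E\|\bar W^+-\bar W\|_F^2\le d^{9/10}$. Together with (a), this gives $\mathbb E|(W-\bar W)V^{\mathsf T}|_3^3\le Cd^{-1/10}$ for conditionally independent $V$ with $\|V\|\le1$. Apply this bound to both terms of
$$Q-\bar Q=(W^1-\bar W)(W^2)^{\mathsf T}+\bar W(W^2-\bar W)^{\mathsf T}.\qquad∎$$

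**Theorem 4.** *For every profile $\xi$ and every $\beta\ge0$,*
$$\Phi(\xi,\beta I)\to\mathcal P(\xi,\beta):=\frac12\max_{0\le q<1}\{\xi(q)+\beta q-\mathcal C(q)\}.$$

*Proof.* We prove the lower bound here and the upper bound in Appendix B.

Fix $r\ge0$. Apply Lemma 3(b) to the observation $U(rI)$, and put $r'=r+\beta_d$. By (G1) and (G2), $\Phi$ lies above its tangent at $(0,r'I)$:
$$2\Phi(\xi,\beta I)\ge\int_0^{r'}\chi_d+\mathbb E\,\Xi(Q)+(\beta-r')\chi_d(r').$$
Here $Q$ refers to the observation $U(r'I)$ alone. By (4), we may replace $Q$ by $\bar Q$ at a cost $o(1)$.

The law of $\bar Q$ is invariant under orthogonal conjugation. The off-diagonal part of each row is therefore a rotation-invariant vector of norm at most 1. It follows that the off-diagonal entries contribute $O(d^{-1/2})$ to $\mathbb E\,\Xi(\bar Q)$.

The diagonal entries lie in $[0,1]$, where $\xi$ is convex, so they contribute at least $\xi(\chi_d(r'))$. With $q=\chi(r)$, we obtain $\liminf2\Phi\ge\xi(q)+\beta q-\mathcal C(q)$. As $r$ varies, $q$ covers $[0,1)$. ∎

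## IV. Asymptotic analysis of the separation problem

### A. Reduction to Gaussian observations

An ICA sample carries the same information, to leading order, as the Gaussian tensors of its profile.

**Proposition 5.** *Under Assumptions 1–3, for every profile $\tilde\xi$ and every $\beta\ge0$,*
$$\Phi_X(\tilde\xi,\beta I)-\Phi(\xi+\tilde\xi,\beta I)\to0.$$

*Proof.* See Appendix C. ∎

### B. Main result

**Theorem 6.** *Suppose that Assumptions 1–3 hold. Let $q^*$ be the largest maximizer of $\xi(q)-\mathcal C(q)$ on $[0,1)$.*

*(i) In model (3), the mutual information satisfies*
$$\frac1{d^2}I(W;X)\to\frac12\min_{0\le q<1}\{\xi(1)-\xi(q)+\mathcal C(q)\}.$$

*(ii) In model (3), every estimator, even a randomized one that knows $f$, satisfies*
$$\mathbb E\,\frac1d\sum_j\Big(\max_i\Gamma_{ij}^2-q^*\Big)_+\to0.$$
*In particular, $\liminf\mathbb E\,\mathcal E(\hat B)\ge1-q^*$.*

*(iii) In model (2), there are randomized estimators $\hat B_{m,\delta}$ that use only the sample and two tuning constants $m,\delta$. The law of their gain matrix does not depend on $(H,\mu)$. Whenever the maximizer is unique,*
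$$\limsup_{m\to\infty}\ \limsup_{\delta\to0}\ \limsup_{d\to\infty}\ \mathbb E\,\mathcal E(\hat B_{m,\delta})\le1-q^*.$$

*Proof.* See Appendix D for (i) and (ii), and Appendix E for (iii). ∎

When the maximizer is unique, the minimax error therefore tends to $1-q^*$. For the family $t\xi$, which corresponds to varying the sample size, uniqueness holds for all but countably many $t$. Indeed, it holds wherever the convex function $t\mapsto\mathcal P(t\xi,0)$ is differentiable.

**Corollary 7.** *For the profile $t\xi$, put*
$$t_c=\min_{0<q<1}\mathcal C(q)/\xi(q)\in(0,\infty).$$
*If $t<t_c$, the error of every estimator tends to 1. For $t>t_c$, all maximizers are bounded below by a positive constant that does not depend on $t$.*

*Proof.* The ratio tends to infinity at both ends of $(0,1)$, since $\mathcal C(q)\ge q^2/8$ and $\xi(q)\le\xi(1)q^3$. It therefore has a minimizer $q_c>0$. For $t<t_c$ the only maximizer is 0. For $t>t_c$, every $q<q_c$ gives a smaller value than $q_c$, because $\xi$ is increasing. ∎

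*Example 3.* Take the sources of Example 2. Formulas (5) and (6) give the following approximate values, which are not used in any proof.

| Leading cumulant | Critical $\lambda_k$ | Critical $N$ | $q^*$ just above the threshold |
|---|---|---|---|
| Skewness | 1.13 | $6.8\,d/\kappa_3^2$ | 0.76 |
| Kurtosis | 1.37 | $33\,d/\kappa_4^2$ | 0.86 |

In the second case, the best possible outputs pass from having no correlation with the sources to a signal-to-interference ratio of about 8 dB.

*Remark.* The quantity $\eta$ may tend to zero arbitrarily slowly. By a diagonal argument, the theorem also describes a fixed density from Example 1 with $N\sim td/\theta^2$ proportional to $d$, up to an error that vanishes with $\theta$.

### C. Related work

For fixed $d$, efficient estimation is treated in [2], [3], [5], and by Chen and Bickel [10] for unknown densities. Sokol, Maathuis and Falkeborg [11] study identifiability for sources that approach the Gaussian law, also in fixed dimension. In growing dimension, Auddy and Yuan [6] obtain the minimax rate $\sqrt{d/N}$ up to constants. They also give evidence that efficient algorithms need about $d^2$ samples. The extraction of a single non-Gaussian direction is studied by statistical physics methods in [12], and for FastICA in [13].

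Variational formulas for the mutual information are known for tensors of rank one [14] and of fixed rank [15], and for matrices of slowly growing rank [16]. The difficulties of factorization problems whose rank is proportional to the dimension are discussed in [17]. We know of no earlier exact threshold for the full ICA problem.

Several of our tools come from this literature.

- Joint convexity is used to identify the limit in Chen, Mourrat and Xia [15].
- Lemma 3 adapts the method of adding weak Gaussian side information [18].
- Appendix B covers a set of gradients by a small net, an idea from nonlinear large deviations [19].
- Proposition 5 is a channel universality statement in the spirit of [20].
- Lemma 1 is an instance of rotationally invariant denoising [21], for which we give a direct proof.

### D. Distance to the Cramér–Rao bound

An output with squared correlation $q^*$ has interference-to-signal ratio $(1-q^*)/q^*$.

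**Corollary 8.** *If $q^*>0$, then $q^*=\chi(\xi'(q^*))$ and*
$$\frac{1-q^*}{q^*}>\frac1{2\xi'(q^*)}>\frac1{2\xi'(1)}\ge\limsup\mathrm{CRB}.$$
*For the profile $t\xi$, the ratio of the first term to the third tends to 1 as $t\to\infty$.*

*Proof.* Optimality of $q^*$ and convexity of $\xi$ give $\mathcal C(q)\ge\mathcal C(q^*)+\xi'(q^*)(q-q^*)$. Legendre duality in (6) then gives the fixed-point equation. The inequalities follow from Lemma 1 and (1). As $t\to\infty$ we have $q^*\to1$, and the last claim follows from $1-\chi(r)\sim1/(2r)$. ∎

In Examples 1 and 2, the CRB tends to $1/(2\xi'(1))$. It is therefore the large-sample asymptote of the optimal ratio, and is not attained at any finite $t$.

## V. Conclusion

We have found the separation threshold and the optimal error of ICA for many identically distributed, weakly non-Gaussian sources. Neither is affected by having to learn the density or the covariance. We have not obtained the exact answer for a fixed density far from Gaussian with $N$ proportional to $d$. The analysis of sources with different laws, and the limits of efficient algorithms, are also left open.

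## Appendix A. Proof of Lemma 1

Let $Y=\sqrt r\,W+Z/\sqrt d$. The posterior mean is the gradient of a convex function of $Y$ that is invariant under left and right rotations. It therefore has the same singular vectors as $Y$. Its singular values are $m_d(\sigma_i)$, where the $\sigma_i$ are those of $Y$ and $m_d$ is a random odd nondecreasing function bounded by 1.

Let $\rho_d$ be the empirical law of the numbers $\pm\sigma_i$. These are the eigenvalues of the dilation $\tilde Y=\left(\begin{smallmatrix}0&Y\\Y^{\mathsf T}&0\end{smallmatrix}\right)$. By [22], $\rho_d$ converges in probability to the free convolution $\rho$ of $\frac12(\delta_{\sqrt r}+\delta_{-\sqrt r})$ with the standard semicircle law. Its transform $g(z)=\int(z-x)^{-1}d\rho(x)$ satisfies
$$g=\frac{\omega}{\omega^2-r},\qquad\omega=z-g.$$
By [23], $g$ extends continuously to the real line and $\rho$ has a density. Moreover, the points with $\rho(x)>0$ correspond bijectively to the $\omega$ in the upper half-plane for which $x=\omega+\omega/(\omega^2-r)$ is real.

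Write $\sqrt r\,\tilde W=\tilde Y-\tilde Z/\sqrt d$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\frac{\sqrt r}{2d}\,\mathrm{tr}\big[\tilde W(z-\tilde Y)^{-1}\big]\to zg-1-g^2\quad\text{in }L^2.$$
Condition on $Y$ and invert the transform. This shows that $m_d\rho_d\to m\rho$ weakly in probability, where $\sqrt r\,m(x)=x-2\operatorname{Re}g(x)$.

By Helly's theorem, subsequences of $m_d$ converge to monotone functions. Since $\rho$ has no atoms, every such limit equals $m$ $\rho$-almost everywhere. Hence $\chi_d(r)=\mathbb E\int m_d^2\,d\rho_d\to\int m^2d\rho$.

Where $\rho(x)>0$, write $\omega=a+ib$, so that $b=\pi\rho(x)$, and put $p=|\omega|^2+r$. The equation $\operatorname{Im}g=-b$ becomes $4ra^2=p(p-1)$. It follows that
$$m^2=1-\frac1p,\qquad|x|=(p-r)\sqrt{\frac{p-1}{rp}},\qquad4rb^2=p-(p-2r)^2.$$
The change of variable from $x$ to $p$ gives (5).

The limit $\chi$ is continuous and the $\chi_d$ are nondecreasing, so the convergence is locally uniform. On the interval of integration we have $p\le1+4r$, and $p=2r+O(\sqrt r)$ for large $r$. This proves $\chi(r)\le4r$ and the asymptotic relation.

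Finally, we have $2a=x+\sqrt r\,m$, $\int x^2d\rho=r+1$ and $\int xm\,d\rho=\sqrt r$. Hence $\int p(p-1)\,d\rho\le4r^2+r$, and so $\int p\,d\rho<2r+1$. Jensen's inequality gives $1-\chi=\int p^{-1}d\rho>1/(2r+1)$. ∎

## Appendix B. The upper bound in Theorem 4

### A. A small family of linear observations

**Lemma 9.** *Given $(\xi,\beta)$, there is a set $\mathcal R$ of positive semidefinite matrices of bounded norm, with $\log|\mathcal R|=o(d^2)$, such that uniformly over $0\preceq M\preceq I$,*
$$\max_{R\in\mathcal R}\Big\{\frac{\langle R,M\rangle}{2d}-\Phi(0,R)\Big\}\ge\frac{\Xi(M)}2+\frac{\beta\,\mathrm{tr}M}{2d}-\mathcal P(\xi,\beta)-o(1).$$

*Proof.* The function $\Lambda(M)=d^{-1}\sum_{i,j}\xi(|M_{ij}|)$ is convex and dominates $\Xi$. Its gradient is $B/d$, where $B_{ij}=\mathrm{sign}(M_{ij})\,\xi'(|M_{ij}|)$. Every row of $B$ has $\ell_1$ norm at most $\xi'(1)$.

Let $R$ be the positive semidefinite part of $B+\beta I$, with eigenvalues $r_i$. Let $M'=\chi(R)$, with eigenvalues $q_i=\chi(r_i)$. Then
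$$\langle R,M\rangle\ge\langle B+\beta I,M\rangle,\qquad\langle B+\beta I,M'\rangle=\sum_ir_iq_i.$$
Convexity of $\Lambda$ now gives
$$d\,\Xi(M)+\beta\,\mathrm{tr}M-\langle R,M\rangle\le d\Lambda(M)-\langle B,M\rangle\le d\Lambda(M')+\sum_i(\beta-r_i)q_i.$$

For $k\ge2$ we have $\sum_j|M'_{ij}|^k\le((M'^2)_{ii})^{k/2}\le(M'^k)_{ii}$. Hence $d\Lambda(M')\le\sum_i\xi(q_i)$. Adding the bound of Lemma 2, and using Lemma 1 and (6), we get
$$d\,\Xi(M)+\beta\,\mathrm{tr}M-\langle R,M\rangle+2d\,\Phi(0,R)\le\sum_i\big[\xi(q_i)+\beta q_i-\mathcal C(q_i)\big]+o(d).$$
The sum is at most $2d\,\mathcal P(\xi,\beta)$, so this $R$ satisfies the required inequality.

To obtain a small set, round the entries of $B$ toward zero to multiples of $d^{-1/2}$. The result $B'$ has $O(d^{3/2})$ nonzero entries, and $\|B-B'\|_F^2=O(\sqrt d)$. Let $\mathcal R$ consist of the positive parts of all the matrices $B'+\beta I$. Then $\log|\mathcal R|=O(d^{3/2}\log d)$. Taking the positive part is a contraction in Frobenius norm, so by (G1) the rounding costs $o(1)$. ∎

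### B. The convexity argument

By (G1), we may pass to a subsequence along which $\Phi(s\xi,s\beta I)$ converges locally uniformly to a convex function $F(s)$. Let $t>0$ be a point where $F$ is differentiable. Such points are dense, so it suffices to prove $F(t)\le\mathcal P(t\xi,t\beta)$.

Choose $\beta_d$ by Lemma 3(b) for the parameters $(t\xi,t\beta I)$, and put $F_d(s)=\Phi(s\xi,(s\beta+\beta_d)I)$. Let $\mathcal D$ denote the data at $s=t$. We have $F_d\to F$, and convexity gives $F_d'(t)\to F'(t)$. By (G1) and (4),
$$\mathbb E\Big[\frac{t\,\Xi(\bar Q)}2+\frac{t\beta\,\mathrm{tr}\bar Q}{2d}\Big]\to tF'(t).\tag{7}$$

Take $\mathcal R$ from Lemma 9 for $(t\xi,t\beta)$, and fix $0<\delta<1$. Let $\mathcal Z$ and $\mathcal Z_R$ be the integrated likelihood ratios before and after adding $U(\delta R)$ to $\mathcal D$. Put
$$\Delta_R=d^{-2}\,\mathbb E[\log\mathcal Z_R-\log\mathcal Z\mid\mathcal D].$$
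We need three estimates.

First, apply (G1) and (G2) with the posterior given $\mathcal D$ as the prior. This gives
$$\Delta_R\ge\frac{\delta\langle R,\bar Q\rangle}{2d}.$$

Second, joint convexity gives
$$\mathbb E\Delta_R\le(1-\delta)F_d\Big(\frac t{1-\delta}\Big)+\delta\,\Phi(0,R+\beta_dI)-F_d(t).$$

Third, given $W$, each of $\log\mathcal Z$ and $\log\mathcal Z_R$ is a $Cd$-Lipschitz function of the Gaussian noise. By invariance under right rotations, its conditional law does not depend on $W$. Both are therefore sub-Gaussian with variance parameter $Cd^2$, and so are their conditional expectations. Hence
$$\mathbb E\max_{R\in\mathcal R}|\Delta_R-\mathbb E\Delta_R|\le Cd^{-1}\sqrt{\log(2|\mathcal R|)}\to0.$$

Combine the three estimates, divide by $\delta$, and let $d\to\infty$ and then $\delta\to0$. We obtain
$$\limsup\ \mathbb E\max_{R\in\mathcal R}\Big\{\frac{\langle R,\bar Q\rangle}{2d}-\Phi(0,R)\Big\}\le tF'(t)-F(t).$$
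By Lemma 9 and (7), the left side is at least $tF'(t)-\mathcal P(t\xi,t\beta)$. ∎

## Appendix C. Proof of Proposition 5

We use the Gaussian transport and logarithmic Sobolev inequalities [24]. If $\nu$ has density $\ell$ with respect to $\mathcal N(a,\sigma^2I)$, then its Wasserstein distance and relative entropy from that law satisfy
$$W_2^2\le2\sigma^2D\le\sigma^4\,\mathbb E_\nu\|\nabla\log\ell\|^2.\tag{8}$$

### A. Estimates for one source

Assume $\eta\le1/2$. Put $\varepsilon^2=\kappa-1$ and $\zeta=(\log(f/\phi))'=x-\psi$. The function $\zeta$ is $\eta$-Lipschitz, with $\mathbb E\zeta(s)=0$ and $\mathbb E\zeta(s)^2=\varepsilon^2$. Thus $\varepsilon\le\eta$ and $D(f\|\phi)\le\varepsilon^2/2$.

Write $s=z+u(z)$ for the increasing coupling with a standard Gaussian $z$. Caffarelli's contraction theorem [25] places the derivative of this map between $(1+\eta)^{-1/2}$ and $(1-\eta)^{-1/2}$. A change of variable gives
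$$D(f\|\phi)=\tfrac12\|u\|^2+\mathbb E[u'-\log(1+u')].$$
Since $\mathbb Eu(z)=0$, it follows that
$$|u'|\le\eta,\qquad|u(z)|\le\eta(1+|z|),\qquad\|u\|\le\varepsilon,\qquad\|u'\|\le2\varepsilon.\tag{9}$$

Expand $\zeta=\sum_{k\ge1}\sqrt k\,b_kh_{k-1}$. The coupling gives $\sum_kkb_k^2\le(1+\eta)^2\varepsilon^2$. Integration by parts gives $\sqrt k\,c_k=\mathbb E[\zeta(s)h_{k-1}(s)]$. Replace $s$ by $z$ in this identity, and separately expand $h_k(z+u)$ about $z$. By (9),
$$c_k=b_k+O_k(\eta\varepsilon)=\sqrt k\,\langle u,h_{k-1}\rangle+O_k(\eta\varepsilon).\tag{10}$$

In particular $b_1,b_2=O(\eta\varepsilon)$. The bound on $\sum kb_k^2$ controls the tails, so
$$\sum_{k\ge3}|Nb_k^2/d-\lambda_k|\to0,\qquad\xi'(1)\le\liminf N\varepsilon^2/d.\tag{11}$$
Since $\xi\ne0$ and $\varepsilon\to0$, we also have $N/d\to\infty$.

### B. Interpolation

Replace each sample by $x_\tau=e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z$, with fresh Gaussian noise. Add tensor observations of strengths $(N/d)\,b_k^2(1-e^{-2k\tau})$ for $k\ge3$. Keep the observations with parameters $(\tilde\xi,\beta I)$ throughout, and let $\Psi(\tau)$ be the resulting value of $\Phi$. By (11) and (G1), it suffices to show that $\Psi(0)-\Psi(\infty)\to0$.

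The smoothed sources have relative score $\zeta_\tau(y)=e^{-\tau}\mathbb E[\zeta(s)\mid s_\tau=y]$. Apply de Bruijn's identity [24] conditionally on the other observations. The contribution of the samples to $\Psi'(\tau)$ is
$$-\frac N{d^2}\,\mathbb E\big[\zeta_\tau(W^1x)^{\mathsf T}Q\,\zeta_\tau(W^2x)\big],\qquad x=x_\tau(1),\tag{12}$$
where functions act on each coordinate. Both $W^1x$ and $W^2x$ are distributed as the smoothed source vector. We make two replacements in this expectation.

*Replacing the score.* The law of $s$ given $s_\tau=y$ is $\mathcal N(e^{-\tau}y,1-e^{-2\tau})$ reweighted by $f/\phi$. Dropping the weight changes $\zeta_\tau$ into
$$\tilde\zeta_\tau=\sum_k\sqrt k\,b_ke^{-k\tau}h_{k-1},$$
which is $e^{-2\tau}\eta$-Lipschitz. By (8),
$$|\zeta_\tau(y)-\tilde\zeta_\tau(y)|\le e^{-\tau}\eta\,\mathbb E[\zeta(s)^2\mid s_\tau=y]^{1/2}.$$
Also $\mathbb E\zeta_\tau(s_\tau)^2\le e^{-2\tau}\varepsilon^2$. By Cauchy–Schwarz, this replacement costs at most $Ce^{-2\tau}\eta\varepsilon^2d$.

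*Replacing the sample.* Condition on all the data except $x$, and let $\nu$ be the resulting posterior. Let $L(W,x)$ be the likelihood ratio of this one sample, and put $\bar L(x)=\int L\,d\nu$. With respect to $\nu\otimes\nu\otimes\mathcal N(0,I)$, the triple $(W^1,W^2,x)$ has density
$$L(W^1,x)L(W^2,x)/\bar L(x).$$
Since $\mathbb E\log\bar L(x)\ge0$, its relative entropy is at most $2dD(f\|\phi)\le d\varepsilon^2$.

By (8), we can couple $x$ with a standard Gaussian vector $z$, independent of $(W^1,W^2)$, so that $\mathbb E\|x-z\|^2\le2d\varepsilon^2$. Replacing $x$ by $z$ therefore costs at most $Ce^{-2\tau}\eta\varepsilon^2d$ as well.

After both replacements, orthogonality of the Hermite polynomials turns the expectation in (12) into
$$\sum_{k\ge1}kb_k^2e^{-2k\tau}\,\mathbb E\sum_{i,j}Q_{ij}^k.$$
The terms $k=1,2$ are $O(e^{-2\tau}\eta^2\varepsilon^2d)$. By (G1), the other terms cancel the contribution of the tensors to $\Psi'$. Thus $|\Psi'(\tau)|\le Ce^{-2\tau}\eta\,N\varepsilon^2/d$, and the integral of this bound tends to zero. ∎

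## Appendix D. Proof of Theorem 6 (i) and (ii)

We have $I(W;X)=NdD(f\|\phi)-d^2\Phi_X(0,0)$. The proof of Proposition 5 applies to any prior. For a point mass it gives $ND(f\|\phi)/d\to\xi(1)/2$. Part (i) now follows from Proposition 5 and Theorem 4.

**Lemma 10.** *Fix $\beta>0$ and observe $(X,U(\beta I))$. Let $q_-$ maximize $\xi-\mathcal C$, and let $q_+$ be the largest maximizer of $\xi(q)+\beta q-\mathcal C(q)$. If $M$ is any of $Q$, $\bar WW^{\mathsf T}$ and $\bar Q$, then*
$$\limsup\mathbb E\,|M-q_-I|_3^6\le48(q_+-q_-).$$

*Proof.* We have $\mathcal P(\xi,\beta)-\mathcal P(\xi,0)\ge\beta q_-/2$. By (G1), (G2) and the convergence of $\Phi_X$,
$$\liminf\ d^{-1}\,\mathbb E\,\mathrm{tr}\,Q\ge q_-.$$
Now add $\nu q^4$ to the profile. The right derivative of $\mathcal P$ at $\nu=0$ is $q_+^4/2$, so the same facts give
$$\limsup\ d^{-1}\,\mathbb E\sum_{i,j}Q_{ij}^4\le q_+^4.$$

Apply the inequality $(x-q)^4\le3(x^4-4q^3x+3q^4)$ to the diagonal entries. With $E=Q-q_-I$, we get
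$$\limsup\ d^{-1}\,\mathbb E\sum_{i,j}E_{ij}^4\le3(q_+^4-q_-^4)\le12(q_+-q_-).$$
Since $\|E\|\le2$, Cauchy–Schwarz gives $|E|_3^6\le4d^{-1}\sum E_{ij}^4$. The other two cases follow from Jensen's inequality. ∎

Take $q_-=q^*$. As $\beta\to0$, we have $q_+\to q^*$. Let $\bar W$ be the posterior mean given $X$ and $U(\beta I)$, where $\beta\to0$ sufficiently slowly with $d$. Lemmas 10 and 3(a) give
$$\mathbb E|\bar Q-q^*I|_3\to0,\qquad\mathbb E|(W-\bar W)V^{\mathsf T}|_3\to0,\tag{13}$$
for every estimator $V$ based on $X$ whose rows have norm at most 1.

Let $V$ be $\hat B$ with normalized rows. Then
$$\max_i|\Gamma_{ij}|\le\bar Q_{jj}^{1/2}+\max_i|v_i^{\mathsf T}(w_j-\bar w_j)|.$$
Averaging over $j$ and using (13) proves (ii). ∎

## Appendix E. Proof of Theorem 6 (iii)

There is nothing to prove if $q^*=0$, so assume $q^*>0$. The estimator guesses the side information used in Lemma 10, which yields a list of candidates. It then selects a candidate with a contrast function evaluated on held-out samples.

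### A. The estimator

Fix nonzero functions $g_1,g_2,\ldots\in C_c^\infty$ that are orthogonal to $h_0,h_1$ and dense in their orthogonal complement. Let $G_l$ be the primitive of $g_l/\|g_l\|$ with Gaussian mean zero. Let $f_l$ be the law obtained by standardizing $z+\sqrt{d/N}\,g_l(z)$ and then smoothing it for time $\delta$, as in Appendix C.

Hold out $n=\lfloor\delta N\rfloor$ samples. Let $\bar y$ and $\hat\Sigma_y$ be the mean and covariance of the remaining training samples.

1. Draw a Haar matrix $O'$. Independently, draw the mean $a'$ and covariance $\Sigma'$ of $N-n$ standard Gaussian vectors. Transform all the samples by
$$\tilde x=O'\big(\Sigma'^{1/2}\hat\Sigma_y^{-1/2}(y-\bar y)+a'\big).$$
Let $\tilde X$ be the transformed training sample.

2. For each $l\le d$, draw $\lceil e^{\delta^2d^2}\rceil$ independent pairs
$$\big(e^{-\delta}\tilde X+\sqrt{1-e^{-2\delta}}\,Z_1,\ Z_2\big),$$
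with $Z_1,Z_2$ standard Gaussian. Treat each pair as an observation of $(X,U(\delta^3I))$ in model (3) with density $f_l$, and compute its posterior mean.

3. In each posterior mean, set rows of norm less than $1/m$ to zero and normalize the others. The resulting matrix $V$ satisfies $\|V\|\le m$. Keep it if $|VV^{\mathsf T}-I|_3\le1/m$.

4. Among the matrices kept, maximize
$$\mathcal J(V)=\sqrt{\frac Nd}\ \frac1d\sum_{i:v_i\ne0}\max_{l\le m}\big|\mathbb E_nG_l(v_i^{\mathsf T}\tilde x)\big|,$$
where $\mathbb E_n$ is the held-out average. Take $V=I$ if none was kept. Output $V$ composed with the linear part of the map in step 1.

The function $\mathcal J$ is a version of the sign-corrected contrast of [3], with the sign and the nonlinearity selected for each output.

Couple the training sources as $S=Z+u(Z)$. The matrix $\hat\Sigma_y^{-1/2}H\hat\Sigma_s^{1/2}$ is orthogonal. By rotation invariance of the draws in step 1,
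$$\tilde x=O\big(M(s-\bar s)+a\big),\qquad M=\Sigma^{1/2}\hat\Sigma_s^{-1/2},$$
where $(O,\Sigma,a)$ has the law of $(O',\Sigma',a')$ and is independent of the sources. The unnormalized gain matrix is $VOM$, so its law does not depend on $(H,\mu)$.

The covariance bound for sub-Gaussian vectors [26] gives $\|M-I\|=O_P(\sqrt{d/N})$. The norms of $\bar s$ and $a$ are of the same order.

### B. The list contains a good candidate

Put $g=\sum_{k\ge3}\pm\sqrt{\lambda_k/k}\;h_{k-1}$, with the signs of the $c_k$. By (9) and (10), $\|\sqrt{N/d}\,u-g\|\to0$. Over all choices of signs, $g$ stays in a compact set. We may therefore choose $l$, from a finite set independent of $d$, with $\|g_l-g\|\le\delta^3$.

Define $Z'$ column by column as $z'=\Sigma^{1/2}\hat\Sigma_z^{-1/2}(z-\bar z)+a$. The mean, covariance and whitened residuals of a Gaussian sample are independent. So $Z'$ is a standard Gaussian matrix, independent of $O$.

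The entries of $ss^{\mathsf T}-zz^{\mathsf T}$ are centered and have variance $O(\eta^2)$, by (9). This gives the first of the following estimates; the others follow from (9) and the covariance bound:
$$\|\hat\Sigma_s-\hat\Sigma_z\|_F=o_P(d/\sqrt N),\qquad\|u(Z)\|_F=O_P(d),\qquad\|Z'-Z\|_F=O_P(d).$$
Since $\|Z\|=O_P(\sqrt N)$, the first two give $\|O^{\mathsf T}\tilde X-Z'-u(Z)\|_F=o_P(d)$. The third, with $|u'|\le\eta$, allows us to replace $u(Z)$ by $u(Z')$.

Let $S'$ be $Z'+\sqrt{d/N}\,g_l(Z')$, divided by the standard deviation $1+O(d/N)$ of its entries. By Markov's inequality, with probability $1-O(\delta)-o(1)$,
$$\|\tilde X-OS'\|_F\le\delta^2d.\tag{14}$$

Now consider the ideal pair
$$\big(e^{-\delta}OS'+\sqrt{1-e^{-2\delta}}\,Z_1,\ \sqrt{\delta^3d}\,O^{\mathsf T}+Z_2\big).$$
It follows exactly the model used in step 2, with $W=O^{\mathsf T}$. The density $f_l$ satisfies the assumptions with $\eta=O(\sqrt{d/N})$, because $g_l\in C_c^\infty$ and Gaussian smoothing preserves two-sided bounds on $\psi'$. Its profile is
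$$(1-\delta)\sum_kke^{-2k\delta}\langle g_l,h_{k-1}\rangle^2q^k,$$
which converges uniformly to $\xi$ as $\delta\to0$.

Since $q^*$ is the unique maximizer, both $q_-$ and $q_+$ in Lemma 10 tend to $q^*$ as $\delta\to0$. Fix $m$ with $m^{-2}<q^*/2$. As $d\to\infty$ and then $\delta\to0$, the candidate built from the ideal pair satisfies
$$|VV^{\mathsf T}-I|_3+|VO-\sqrt{q^*}\,I|_3\to0\quad\text{in probability}.\tag{15}$$

Condition on everything except $Z_1,Z_2$. On the event (14), the relative entropy of the ideal pair with respect to a pair drawn in step 2 is at most $\delta^3d^2$. An event of ideal probability at least $1/2$ therefore has probability at least $\frac14e^{-2\delta^3d^2}$ in step 2. For $\delta<1/2$, one of the $e^{\delta^2d^2}$ draws falls in it with probability tending to 1. Hence the list contains a candidate satisfying (15).

### C. The contrast

Condition on the training stage. For a unit row $v_i$, put $\gamma_i=O^{\mathsf T}v_i$. On a held-out sample,
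$$v_i^{\mathsf T}\tilde x=\gamma_i^{\mathsf T}z+\gamma_i^{\mathsf T}\big[u(z)+(M-I)s+a-M\bar s\big].$$
The last term has second moment $O_P(d/N)$, uniformly in $v_i$. Expand $G_l$ to first order about $\gamma_i^{\mathsf T}z$. Terms that are constant or linear in $z$ contribute nothing, since $g_l\perp h_0,h_1$. Thus, uniformly in $v_i$ and $l\le m$,
$$\sqrt{\frac Nd}\ \mathbb E\,G_l(v_i^{\mathsf T}\tilde x)=\sum_{k\ge3}\frac{\langle g_l,h_{k-1}\rangle}{\|g_l\|}\langle g,h_{k-1}\rangle\sum_j\gamma_{ij}^k+o_P(1).\tag{16}$$

For fixed choices of signs and nonlinearities, the contrast is a Lipschitz function of the held-out Gaussian variables, with constant $C_m/(d\sqrt\delta)$. Take a union bound over the list and the $(2m)^d$ choices. The sampling error in $\mathcal J$ is then at most $C_m\sqrt\delta$, with probability tending to 1.

Put $\Omega(x)=(\sum_k\lambda_kx^{2k}/k)^{1/2}$, which is continuous and strictly increasing on $[0,1]$. By Cauchy–Schwarz, the sum in (16) is at most $\Omega(\|\gamma_i\|_3)$ in absolute value. For the candidate in (15), density of the $g_l$ shows that the contrast tends to $\Omega(\sqrt{q^*})$ as $m\to\infty$. The selected candidate therefore satisfies
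$$\frac1d\sum_i\Omega(\|\gamma_i\|_3)\ge\Omega(\sqrt{q^*})-o_P(1).\tag{17}$$
From here on, $o_P$ refers to the limits $d\to\infty$, $\delta\to0$, $m\to\infty$, taken in that order.

### D. A large contrast implies separation

By invariance we may take $H=W^{\mathsf T}$ and $\mu=0$, with $W$ Haar distributed. Let $\bar W$ be as in (13). For fixed $m$, the output differs from $V'=VOW$ by $o_P(1)$ in spectral norm, so (13) holds in probability for $V'$.

Write $\bar\gamma_i=\bar Wv_i'$. Since $\gamma_i=Wv_i'$, we have $d^{-1}\sum_i\|\gamma_i-\bar\gamma_i\|_3^3=o_P(1)$.

Let $\alpha$ have coordinates $\alpha_j=\bar\gamma_{ij}|\bar\gamma_{ij}|$. Then $\|\bar\gamma_i\|_3^3=\alpha^{\mathsf T}\bar Wv_i'\le(\alpha^{\mathsf T}\bar Q\alpha)^{1/2}$. With $E=\bar Q-q^*I$, this gives
$$\|\bar\gamma_i\|_3^6\le q^*\|\bar\gamma_i\|_\infty\|\bar\gamma_i\|_3^3+\sum_{j,j'}\bar\gamma_{ij}^2\bar\gamma_{ij'}^2|E_{jj'}|.\tag{18}$$
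The weights $\sum_i\bar\gamma_{ij}^2\bar\gamma_{ij'}^2$ are at most $m^2$, and their sum is at most $d$. By Hölder's inequality, the last term of (18) has average at most $m^{2/3}|E|_3=o_P(1)$ over $i$.

Since $\|\cdot\|_\infty\le\|\cdot\|_3$, all but $o_P(d)$ rows satisfy $\|\gamma_i\|_3\le\sqrt{q^*}+o_P(1)$. By (17), this is an asymptotic equality for all but $o_P(d)$ rows. For these rows, (18) yields an index $j(i)$ such that both $|\gamma_{ij(i)}|$ and $|\bar\gamma_{ij(i)}|$ equal $\sqrt{q^*}+o_P(1)$.

It remains to check that these indices are almost all distinct. Each is used at most $Cm^2$ times, because $\|V\|\le m$. By (13), we may discard $o_P(d)$ further rows and assume that $\|\bar w_{j(i)}\|^2=q^*+o_P(1)$. Then $v_i'$ is asymptotically parallel to $\bar w_{j(i)}$.

Two remaining rows with the same index therefore have inner product at least $1/2$ in absolute value. The test in step 3 allows at most $8d/m^3$ such rows. Hence $j(\cdot)$ is injective on $d-o_P(d)$ rows, and $\mathcal E(\hat B_{m,\delta})\le1-q^*+o_P(1)$. Since $\mathcal E$ is bounded, (iii) follows. ∎
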